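# Exact classical replicas of noisy quantum reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reservoir computing is motivated in part by the exponentially large state space of a quantum register. In the gate-model reservoirs of Chen, Nurdin and Yamamoto, the input mixes two fixed quantum channels and the register is reset with probability $\epsilon$ per step. We ask how many bits a classical stochastic reservoir needs in order to have exactly the same input-output map as an $n$-qubit reservoir of this kind. The answer is set by the half-life $h$, defined by $(1-\epsilon)^h=1/2$. At fixed $\epsilon$, $(h+2)n+O(1)$ bits always suffice, and $(h-2-o(1))n$ bits are sometimes necessary. In the worst case a reservoir qubit is therefore worth $(\ln 2)/\epsilon+O(1)$ classical bits. The lower bound holds for unitary channels and a single measured qubit, and it persists at accuracy inverse polynomial in the Hilbert space dimension. Its proof rests on an inequality of Haagerup type for products of random unitaries, which remains valid when the products far outnumber the dimension. Reservoirs built from two Haar-random unitaries also need a number of bits proportional to $hn$.

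## I. Introduction

A reservoir computer drives a fixed dynamical system with an input sequence and trains only a readout. Fujii and Nakajima proposed using a quantum system for this purpose [1]. Chen, Nurdin and Yamamoto [2] introduced a universal class of quantum reservoirs (QRs) suited to noisy gate-model hardware. At each step their reservoir is reset with probability $\epsilon$. Otherwise one of two fixed channels acts, chosen with a probability given by the input.

Reference [2] describes two ways to run such a reservoir. One restarts the circuit for each output. The other measures every qubit at every step through ancillas. The second needs far fewer circuit runs, but it dephases the register and so turns it into a classical Markov chain. This raises a question. *How many bits does an input-driven Markov chain need to reproduce a coherent $n$-qubit reservoir exactly?* Such chains are the stochastic reservoirs of Ref. [3]. They are a natural benchmark because, like QRs, they store their state in a finite register and are read out through expectation values.

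At fixed $\epsilon$, standard tools leave an exponential gap. A QR is a state-affine system of dimension at most $4^n$ [4], so dimension counting cannot give a lower bound above $2n$ bits. Discretizing the quantum state space to within a constant factor takes $\Theta(2^n)$ bits [5].

The question is a positive realization problem [6], and the closest results concern hidden Markov models. Noiseless quantum processes may have no finite classical model [7]. Fanizza, Lumbreras and Winter showed that a family of qubit processes with noise rate $\epsilon$ needs $\Omega(\epsilon^{-1/2})$ classical states, and they asked how far classical models can simulate noisy dynamics in general [8]. For automata, $\Theta(4^n)$ probabilistic states are the cost of preserving a strict-cutpoint language [9], but that conversion does not preserve output values. A finite window of past inputs reproduces a contractive QR approximately [10], with a length that diverges as the error tends to zero.

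We make two contributions. The first is an exact classical replica of every QR of Ref. [2], with a number of bits linear in $n$. It combines two known ideas: invariant convex sets generated by matrix products [11], and sampling from a quasiprobability expansion [12]. The second and main contribution is a lower bound that matches this construction to within four bits per qubit, however long the memory is.

The lower bound uses a finite-dimensional analogue of Haagerup's inequality for free groups [13]. Strong convergence of random unitaries [14] gives such an inequality for a fixed linear combination of products. We need it for all combinations at once, with many more products than dimensions. The statement resembles the restricted isometry bounds of Ref. [15]. Its proof uses nets and concentration as in Ref. [16] and a dyadic splitting in the manner of Kahn and Szemerédi [17]. The new step is an induction that removes either the first or the last factor of a product, according to the ranks of the test matrices.

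Section II defines the two kinds of reservoir, and Sec. III states the results. Section IV applies them to the hardware schemes of Ref. [2]. Section V lists what remains open. All proofs are in the Appendix.

## II. Quantum and classical reservoirs

Let $d=2^n$, $0<\epsilon<1$ and $\lambda=1-\epsilon$. An $n$-qubit QR consists of two completely positive trace-preserving (CPTP) maps $T_0,T_1$, a density operator $\sigma$ and an observable $O$. On inputs $u_l\in[0,1]$ it evolves and produces outputs by

$$
\rho_l=\lambda\big(u_lT_0+(1-u_l)T_1\big)\rho_{l-1}+\epsilon\sigma,\qquad y_l=\operatorname{Tr}(O\rho_l). \tag{1}
$$

This is one subsystem of the class in Ref. [2], with a linear readout. The update contracts the trace norm by $\lambda$, so a left-infinite input determines $\rho_l$. We call the QR *unitary* if $T_a(\rho)=U_a\rho U_a^\dagger$. Its *half-life* is

$$
h=\frac{\ln 2}{\ln(1/\lambda)}=\frac{\ln 2}{\epsilon}+O(1).
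$$

A *classical reservoir* with $m$ states, or $\log_2m$ bits, is given by

$$
p_l=P(u_l)\,p_{l-1},\qquad \bar y_l=f^{\top}p_l. \tag{2}
$$

Here $p_l$ is a probability vector, $f\in\mathbb R^m$, and $P(u)$ is a column-stochastic matrix that may depend on $u$ in any way. We require only that the reservoir forgets its initial condition, so that a left-infinite input determines $p_l$.

A classical reservoir has *error at most $\delta$* if $|\bar y_l-y_l|\le\delta$ for all inputs. It is a *replica* if its error is zero. Let $\mathcal B(n,\epsilon)$ be the number of bits in the smallest replica, maximized over all $n$-qubit QRs with reset rate $\epsilon$.

Below, $\log$ is to base two, and $C,c$ denote positive absolute constants.

## III. The classical cost of a quantum reservoir

**Theorem 1 (Exchange rate).** *For all $n\ge2$ and $h\ge2$,*

$$
(h-2)\,n-Ch\big(\sqrt{n\log n}+\log h\big)\;\le\;\mathcal B(n,\epsilon)\;\le\;(h+2)\,n+3h+2 .
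$$

*The upper bound holds for every $h>0$. The lower bound is attained by a unitary QR whose output is the single-qubit expectation $\langle Z^{(1)}\rangle_l$.*

In particular,

$$
\mathcal B(n,\epsilon)=\big(\ln 2+o(1)\big)\,\frac n\epsilon
$$

whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$.

The replica explains why the half-life appears. It stores a matrix unit, together with a record of which channel has acted at each later step. Expanding the evolved matrix in matrix units again, and sampling one term, erases the record but inflates the weights by a factor of order $2^n$. After about $hn$ steps the reset has contracted the state by the same factor, which pays for the inflation. The record therefore never grows beyond about $hn$ bits. The lower bound says that no classical strategy can make it appreciably shorter.

The replica recovers all of $\rho_l$ as a linear function of $p_l$. It therefore also reproduces the polynomial readouts of Ref. [2] with polynomials of the same degree, and non-interacting subsystems can be replicated one by one. In the other direction, a polynomial of degree $R$ in $p_l$ is a linear readout of $p_l^{\otimes R}$. Allowing the classical reservoir such a readout divides our lower bounds by at most $R$.

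Theorem 1 is a statement about memory. The replica has readout weights of order $2^n$, so it is not an efficient sampling algorithm.

### A. Robustness to finite accuracy

The lower bound does not depend on exact equality of outputs.

**Theorem 2 (Finite accuracy).** *Let $n\ge2$, $h\ge2$, $0<\eta\le1/2$ and $W\ge1$. There is a unitary $n$-qubit QR with output $\langle Z^{(1)}\rangle_l$ such that every classical reservoir with $\|f\|_\infty\le W$ and error at most $(8Wd^4)^{-2/\eta}$ has at least*

$$
\big((1-\eta)h-2\big)n-Ch\big(\sqrt{n\log n}+\log h\big)
$$

*bits.*

For example, let $n$ be a large constant multiple of $\log(1/\epsilon)$, and let $W$ be polynomial in $1/\epsilon$. Then a QR with $O(\log(1/\epsilon))$ qubits needs $\Omega(\epsilon^{-1}\log(1/\epsilon))$ classical bits at an error polynomial in $\epsilon$. Exponential separations in online memory are known in other models [18]. Here the separation comes with its optimal leading constant.

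### B. Untuned reservoirs

The reservoirs in Theorems 1 and 2 contain a small clock register. Without any such design, the cost still has the same order.

**Theorem 3 (Random unitaries).** *Fix $\epsilon$ with $h\ge8$. Let $U_0,U_1$ be independent Haar-random unitaries, $\sigma=(|0\rangle\langle0|)^{\otimes n}$ and $O=Z^{(1)}$. With probability tending to one as $n\to\infty$, every replica has at least $(h/8-1/2)\,n$ bits.*

## IV. Consequences for hardware realizations

The restart scheme of Ref. [2] realizes a unitary QR. The quantum non-demolition (QND) scheme of Ref. [2, Appendix C] couples each qubit to a fresh ancilla by a CNOT gate at every step. Its channels are $\rho\mapsto U_a\operatorname{diag}(\rho)U_a^\dagger$. The diagonal of its state thus obeys Eq. (2) with

$$
P(u)_{yx}=\lambda\big(u\,|\langle y|U_0|x\rangle|^2+(1-u)\,|\langle y|U_1|x\rangle|^2\big)+\epsilon\,\langle y|\sigma|y\rangle .
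$$

A QND reservoir on $n'$ system qubits is therefore a classical reservoir with $n'$ bits.

By Theorem 1, reproducing every $n$-qubit restart reservoir in this way, with a linear readout, requires $n'\ge(h-2-o(1))n$. This holds whatever unitaries, reset rate and weights the QND reservoir uses.

The experiments of Ref. [2] take $\epsilon=0.1$, for which $h\approx6.58$. At that rate and for large $n$, the worst-case cost lies between $4.57$ and $8.58$ classical bits per qubit. At $\epsilon=0.01$ it lies between $66.9$ and $71.0$.

## V. Conclusion

A constant reset rate makes the exact classical memory cost of these reservoirs linear in the number of qubits. The worst-case cost per qubit equals the half-life, up to an additive error of two.

We have not determined the additive constant, which lies in $[-2,2]$. We also do not know whether $h/8$ in Theorem 3 can be replaced by $h$. Finally, our replica erases its record, so its transition matrices are not of the doubly stochastic kind that the QND scheme provides between resets. Whether the QND scheme itself can match the restart scheme with $O(hn)$ qubits is open.

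## Appendix A: Construction of the replica

Throughout the Appendix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote Schatten norms of matrices and the usual norms of vectors. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^\dagger B)$.

The letter $a\in\{0,1\}$ stands for the input $u=1-a$, which selects $T_a$. For a word $w=w_1\cdots w_t$ we put $T_w=T_{w_t}\cdots T_{w_1}$, and similarly for other maps indexed by letters.

**Lemma 1.** *For every $n$-qubit QR there are a classical reservoir with at most $(h+2)n+3h+2$ bits and Hermitian matrices $v_x$, with $\|v_x\|_1\le3d$, such that $\rho_l=\sum_xp_l(x)v_x$ for all inputs.*

Taking $f_x=\operatorname{Tr}(Ov_x)$ gives the upper bound in Theorem 1.

*Proof.* Let $E_{ij}$ be the matrix units. Let $\mathcal N$ consist of the $2d^2$ matrices

$$
\pm E_{ii},\qquad \pm\tfrac12(E_{ij}+E_{ji}),\qquad \pm\tfrac{\mathrm i}2(E_{ij}-E_{ji})\qquad(i<j).
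$$

Each has trace norm one. A Hermitian matrix $X$ is a nonnegative combination of them with total weight at most

$$
\sqrt2\sum_{ij}|X_{ij}|\le\sqrt2\,d\,\|X\|_2\le\sqrt2\,d\,\|X\|_1 .
$$

Put $\Gamma=2\sqrt2\,d$. Since $\mathcal N=-\mathcal N$,

$$
\|X\|_1\le2\quad\Longrightarrow\quad X\in\operatorname{conv}(\Gamma\mathcal N). \tag{A1}
$$

Let $L=\lceil h\log(2\Gamma)\rceil=\lceil h(n+5/2)\rceil$ and $\hat\lambda=2^{1/L}\lambda$. Then $\hat\lambda^L\le1/\Gamma$. Define the affine maps

$$
S_a(X)=\hat\lambda\,T_aX+(1-\hat\lambda)\sigma .
$$

CPTP maps contract the trace norm, so for $E\in\mathcal N$,

$$
\|S_w(\Gamma E)\|_1\le\hat\lambda^{|w|}\Gamma+1-\hat\lambda^{|w|}. \tag{A2}
$$

The classical states are the pairs $x=(E,w)$ with $E\in\mathcal N$ and $|w|<L$, and we set $v_x=S_w(\Gamma E)$. There are fewer than $2d^22^L$ states, which gives the stated number of bits. By Eq. (A2), $\|v_x\|_1\le\Gamma\le3d$.

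If $|w|<L-1$, then $S_a(v_{(E,w)})=v_{(E,wa)}$. If $|w|=L-1$, then $S_a(v_{(E,w)})$ has trace norm at most $2$. By Eq. (A1) it is a convex combination of the matrices $v_{(E',\emptyset)}$. Hence there are stochastic matrices $Q_a$ with

$$
S_a(v_x)=\sum_y(Q_a)_{yx}v_y .
$$

Equation (A1) also gives a probability vector $\mu$ with $\sigma=\sum_x\mu_xv_x$.

Put $\epsilon'=1-2^{-1/L}$ and let

$$
p_l=(1-\epsilon')\big(u_lQ_0+(1-u_l)Q_1\big)p_{l-1}+\epsilon'\mu .
$$

This reservoir forgets its initial condition because $\epsilon'>0$. Moreover,

$$
(1-\epsilon')S_a(X)+\epsilon'\sigma=\lambda T_aX+\epsilon\sigma .
$$

Thus $\sum_xp_l(x)v_x$ is a bounded solution of the recursion in Eq. (1). That recursion is a strict contraction, so its only bounded solution is $\rho_l$. ∎

## Appendix B: The lower bound

### 1. The tracking property

Consider a unitary QR. Let $H$ be a real space of traceless Hermitian matrices that contains $O$ and is invariant under $T_0$ and $T_1$. These maps act on $H$ orthogonally. Define

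$$
\beta_L(m)=\sup\ \mathbb E_{w}\max_{1\le y\le m}\big|\langle B_y,T_wA\rangle\big|,
$$

where $w$ is uniform in $\{0,1\}^L$ and the supremum is over $A,B_1,\dots,B_m\in H$ of Hilbert–Schmidt norm at most one. This number measures how well $m$ fixed directions can follow the $2^L$ images of one matrix.

Fix two left-infinite inputs, leading to states $\rho$ and $\rho'$. Let $\Delta$ be the orthogonal projection of $\rho-\rho'$ onto $H$, and put

$$
\alpha_t=\mathbb E_{w\in\{0,1\}^t}\langle O,T_w\Delta\rangle^2 .
$$

**Lemma 2.** *If an $m$-state classical reservoir has error at most $\delta$, then for all $t,L\ge1$,*

$$
\lambda^t\alpha_t\le2\|f\|_\infty\|O\|_2\|\Delta\|_2\,\beta_L(m)^{\lfloor t/L\rfloor}+2\delta\sqrt{\alpha_t}. \tag{B1}
$$

*If the output of the QR is not constant and it has an $m$-state replica, then $\beta_L(m)\ge\lambda^L$ for every $L$.*

*Proof.* Let $P_a$ be the classical transition matrix for the letter $a$. Give $H^m$ the norm $\max_x\|v_x\|_2$, and define

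$$
(\mathcal Lv)_x=\frac12\sum_{a}\sum_y(P_a)_{yx}\,T_a^{-1}v_y .
$$

Then $\|\mathcal L\|\le1$, and for $A\in H$,

$$
\langle A,(\mathcal L^tv)_x\rangle=\mathbb E_{w\in\{0,1\}^t}\sum_y(P_w)_{yx}\langle v_y,T_wA\rangle. \tag{B2}
$$

Each column of $P_w$ is a probability vector, so $\|\mathcal L^L\|\le\beta_L(m)$.

Let $\xi$ be the difference of the classical states after the two fixed inputs, so that $\|\xi\|_1\le2$. Append the same word $w$ of length $t$ to both inputs. The quantum outputs then differ by $\lambda^t\langle O,T_w\Delta\rangle$, and the classical outputs differ by $f^\top P_w\xi$. These two numbers are within $2\delta$ of each other. Multiplying by $\langle O,T_w\Delta\rangle$, averaging and using Cauchy–Schwarz gives

$$
\lambda^t\alpha_t\le\mathbb E_w\big[\langle O,T_w\Delta\rangle\,f^\top P_w\xi\big]+2\delta\sqrt{\alpha_t}.
$$

By Eq. (B2) with $v_y=f_yO$, the expectation equals $\sum_x\xi_x\langle\Delta,(\mathcal L^tv)_x\rangle$. This proves Eq. (B1).

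If the output is not constant, choose the two inputs so that $\langle O,\Delta\rangle\ne0$. We have

$$
\alpha_t=\langle O^{\otimes2},\mathcal E^t\Delta^{\otimes2}\rangle,\qquad \mathcal E=\tfrac12\big(T_0^{\otimes2}+T_1^{\otimes2}\big).
$$

By strict convexity of the norm, a vector fixed by $\mathcal E$ is fixed by both summands. The mean ergodic theorem therefore shows that the Cesàro means of $\alpha_t$ converge to $\int\langle O,g\Delta\rangle^2\,dg$. The integral is over the compact group generated by $T_0$ and $T_1$. It is positive because the integrand is continuous and is positive at the identity.

Hence $\alpha_t$ does not tend to zero. Equation (B1) with $\delta=0$ then forces $\beta_L(m)\ge\lambda^L$. ∎

### 2. The overlap property

We use concentration of measure on the unitary group [19]. Let $\phi$ be a real function of one or two independent Haar-random $k\times k$ unitaries. If $\phi$ is $\Lambda$-Lipschitz for the Hilbert–Schmidt metric (the $\ell_2$ sum of these metrics in the case of two), then

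$$
\Pr\big(|\phi-\operatorname{median}\phi|>z\big)\le2e^{-ckz^2/\Lambda^2}. \tag{B3}
$$

Suppose we are given $k\times k$ unitaries $F_{j,i}$ and $G_{j,i}$, for *layers* $j\in\mathbb Z_r$ and *indices* $i\in[q]=\{1,\dots,q\}$. They act isometrically on $\mathbb C^{k\times k}$ by

$$
\pi_j(i)A=F_{j,i}\,A\,G_{j,i}^\dagger .
$$

An *arc* $J$ is a sequence of at most $r$ cyclically consecutive layers. For $\mathbf i\in[q]^J$, let $\pi_J(\mathbf i)$ apply the maps $\pi_j(i_j)$ in the order of the arc.

**Lemma 3.** *Let $2\le q\le k$, $1\le r\le k$ and $\nu=\lfloor\log k\rfloor+1$. There are unitaries $F_{j,i},G_{j,i}$ and numbers*

$$
\tau\le\frac{C\nu^2\,r\log q}{k},\qquad K\le C\nu^4,
$$

*such that for every arc $J$ and all $A,B$ with $\|A\|_2,\|B\|_2\le1$,*

$$
\sum_{\mathbf i\in[q]^J}\Big(\big|\langle B,\pi_J(\mathbf i)A\rangle\big|-\tau\Big)_+^2\le K^{2|J|}. \tag{B4}
$$

Equivalently, the vector of overlaps is the sum of a vector with entries at most $\tau$ in modulus and a vector of Euclidean norm at most $K^{|J|}$. We use both forms.

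*Proof.* Choose all the unitaries independently from Haar measure.

*Step 1: one random layer.* Fix $A,Z$ of Hilbert–Schmidt norm at most one, and let $F,G$ be independent Haar unitaries. The function $Y=\|AG^\dagger Z^\dagger\|_2$ is $1$-Lipschitz in $G$, and $\mathbb EY^2\le1/k$. Its median is thus at most $\sqrt{2/k}$. Given $G$, the function $\langle Z,FAG^\dagger\rangle$ is $Y$-Lipschitz in $F$ and has median zero. Applying Eq. (B3) twice gives, for $z\ge1$,

$$
\Pr\big(|\langle Z,FAG^\dagger\rangle|>3z^2/k\big)\le4e^{-cz^2}.
$$

So there is $\tau_0\le Cr\log q/k$ with the following property. For any list of at most $q^r$ such matrices $Z$, with probability at least $1/2$ all their overlaps with $FAG^\dagger$ are at most $\tau_0$ in modulus.

*Step 2: nets.* For $0\le s<\nu$ let

$$
\mathcal F_s=\{A:\operatorname{rank}A\le2^s,\ \|A\|_\infty\le2^{-s/2}\}.
$$

Its members satisfy $\|A\|_2\le1$. Conversely, if $\|A\|_2\le1$, then the $i$th largest singular value of $A$ is at most $i^{-1/2}$. Grouping the singular values with $2^s\le i<2^{s+1}$ writes $A$ as a sum of one matrix from each $\mathcal F_s$.

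Every member of $\mathcal F_s$ has the form $XY^\dagger$, where $X$ and $Y$ are $k\times2^s$ matrices of Hilbert–Schmidt norm at most $\sqrt k$. The volume bound in real dimension $4k2^s$ therefore gives a $(1/k)$-net $\mathcal N_s\subset\mathcal F_s$ in Hilbert–Schmidt norm with

$$
|\mathcal N_s|\le\exp(Ck2^s\nu).
$$

*Step 3: removing an end layer.* Fix a nonempty arc $J$ and matrices $A\in\mathcal N_s$, $B\in\mathcal N_{s'}$. Suppose first that $s\ge s'$. Let $j$ be the first layer of $J$, and let $J'$ be the rest of the arc. Condition on the layers in $J'$ and define

$$
\mathcal G=\big\{Z:\ |\langle B,\pi_{J'}(\mathbf i')Z\rangle|\le\tau_0\ \text{ for all }\mathbf i'\in[q]^{J'}\big\}.
$$

Let $\delta_i$ be the Hilbert–Schmidt distance from $\pi_j(i)A$ to $\mathcal G$.

The variables $\delta_i$ are conditionally independent. By Step 1 each has median zero. Each is Lipschitz in $(F_{j,i},G_{j,i})$ with constant $\sqrt2\|A\|_\infty\le\sqrt2\cdot2^{-s/2}$. Equation (B3) gives $\Pr(\delta_i>z)\le2\exp(-ck2^sz^2/2)$, and hence $\mathbb E\exp(ck2^s\delta_i^2/4)\le3$. Therefore

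$$
\Pr\Big(\sum_{i=1}^q\delta_i^2>\kappa\Big)\le3^q\exp(-ck2^s\kappa/4).
$$

Outside this event we can write

$$
\pi_j(i)A=Z_i+D_i,\qquad Z_i\in\mathcal G,\qquad\sum_i\|D_i\|_2^2\le\kappa. \tag{B5}
$$

If $s<s'$, let $j$ be the *last* layer of $J$, let $J'$ be the rest, and exchange the roles of $A$ and $B$. The same argument gives

$$
\pi_j(i)^{-1}B=Z_i+D_i,\qquad\max_{\mathbf i'}|\langle Z_i,\pi_{J'}(\mathbf i')A\rangle|\le\tau_0,\qquad\sum_i\|D_i\|_2^2\le\kappa. \tag{B6}
$$

In both cases, with $S=\max(s,s')$, the failure probability is at most $3^q\exp(-ck2^S\kappa/4)$. The number of pairs $(A,B)$ is at most $\exp(2Ck2^S\nu)$. The choice of end is what makes these two exponents match.

There are $r^2$ nonempty arcs and $\nu^2$ pairs $(s,s')$, and $q,r\le k$. Take $\kappa$ to be a large enough constant multiple of $\nu$. By the union bound, some choice of unitaries admits all the decompositions (B5) and (B6). Fix that choice. The rest of the proof is deterministic.

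*Step 4: induction.* Set

$$
\tau=2\nu^2(\tau_0+2/k),\qquad K^2=5\nu^6\kappa .
$$

We prove Eq. (B4) by induction on $|J|$. For the empty arc it follows from $|\langle B,A\rangle|\le1$.

Let $J$ be nonempty and $\|A\|_2,\|B\|_2\le1$. Split $A$ and $B$ as in Step 2, and replace the pieces by net points $A_s\in\mathcal N_s$ and $B_{s'}\in\mathcal N_{s'}$. For every $\mathbf i$,

$$
\Big|\langle B,\pi_J(\mathbf i)A\rangle-\sum_{s,s'}\langle B_{s'},\pi_J(\mathbf i)A_s\rangle\Big|\le\frac{2\nu^2}{k}. \tag{B7}
$$

Each of the $\nu^2$ pairs $(A_s,B_{s'})$ has a decomposition (B5) or (B6) at one end of $J$. Call an index $i$ *exceptional* at that end if $\|D_i\|_2>1/(2\nu^2)$ in one of these decompositions. Each decomposition contributes at most $4\nu^4\kappa$ such indices. The two ends together therefore have at most $4\nu^6\kappa$.

Consider the tuples $\mathbf i$ that begin with a given exceptional index $i$. Apply the induction hypothesis to $\pi_j(i)A$ and $B$ on the shortened arc. It shows that these tuples contribute at most $K^{2|J|-2}$ to Eq. (B4). For tuples that end with a given exceptional index, use $A$ and $\pi_j(i)^{-1}B$ in the same way. All tuples with an exceptional end thus contribute at most $4\nu^6\kappa K^{2|J|-2}$.

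Now restrict to the remaining tuples, and fix $(s,s')$. The overlaps coming from the matrices $Z_i$ are at most $\tau_0$. By the induction hypothesis and scaling, the overlaps coming from $D_i$ split into two parts. One has entries at most $\|D_i\|_2\,\tau\le\tau/(2\nu^2)$. The other has Euclidean norm at most $\|D_i\|_2K^{|J|-1}$. Different indices $i$ correspond to disjoint sets of tuples, so the second parts together have norm at most $\sqrt\kappa\,K^{|J|-1}$.

Sum over $(s,s')$ and use Eq. (B7). On the remaining tuples, the overlap vector of $A$ and $B$ is the sum of a vector with entries at most

$$
2\nu^2/k+\nu^2\tau_0+\tau/2=\tau
$$

and a vector of norm at most $\nu^2\sqrt\kappa\,K^{|J|-1}$. The left side of Eq. (B4) is therefore at most

$$
(4\nu^6\kappa+\nu^4\kappa)K^{2|J|-2}\le K^{2|J|}. \qquad\blacksquare
$$

### 3. Realization with two unitaries

Lemma 3 loses a factor $K$ per layer. To keep this loss small, we let each layer consume a long block of input letters.

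Let $b,r\ge1$ and put

$$
q=2^b,\qquad L=rb,\qquad k=\lfloor d/(2Lq)\rfloor .
$$

Assume $q,r\le k$, and take the unitaries of Lemma 3. Inside $\mathbb C^d$ choose a subspace $\mathbb C^2\otimes\mathbb C^{Lq}\otimes\mathbb C^k$, whose factors are a flag, a control and a work register. A control value $g=(t,z)$ consists of a clock $t\in\{0,\dots,L-1\}$ and a buffer $z\in\{0,1\}^b$. We identify buffer values with $[q]$.

The unitary $U_a$ is the identity outside this subspace. On the subspace it performs three reversible operations in order.

1. It adds $a$, modulo two, to bit number $t\bmod b$ of the buffer.
2. If $t+1=jb$ for an integer $j$, it applies $F_{j,z}$ to the work register when the flag is $0$, and $G_{j,z}$ when the flag is $1$. Here $z$ is the updated buffer.
3. It increases $t$ by one, modulo $L$.

Let $H$ consist of the matrices

$$
A=\frac1{\sqrt2}\Big(|0\rangle\langle1|\otimes\sum_g|g\rangle\langle g|\otimes A_g+\text{h.c.}\Big),\qquad A_g\in\mathbb C^{k\times k}.
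$$

This space is invariant under $T_0$ and $T_1$, and $\langle B,A\rangle=\sum_g\langle B_g,A_g\rangle$.

**Lemma 4.** *For these unitaries and this space,*

$$
\beta_L(m)\le\tau+K^r\sqrt{Lq\,m/2^L}.
$$

*Proof.* A word $w$ of length $L$ permutes the control values, say $g\mapsto wg$. Starting from $g$, it applies every layer once, along an arc $J(g)$ that depends only on the clock. Let $\mathbf i(g,w)$ list the buffer values used by these layers. Then

$$
\langle B,T_wA\rangle=\sum_g\big\langle B_{wg},\,\pi_{J(g)}(\mathbf i(g,w))A_g\big\rangle .
$$

Each buffer bit is addressed at most once between consecutive layers. The same holds before the first layer and after the last. Hence $g$, $\mathbf i(g,w)$ and $wg$ together determine $w$.

Let $\|A\|_2,\|B\|_2\le1$. For each pair $(g,g')$, apply Lemma 3 on the set of words with $wg=g'$. There the term indexed by $g$ splits into a part bounded by $\tau\|A_g\|_2\|B_{g'}\|_2$ and a part of Euclidean norm at most $K^r\|A_g\|_2\|B_{g'}\|_2$.

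For each $w$, the first parts sum to at most $\tau\sum_g\|A_g\|_2\|B_{wg}\|_2\le\tau$. For each $g$, the second parts have disjoint supports, so together they have norm at most $K^r\|A_g\|_2$. Summing over the $Lq$ control values gives

$$
|\langle B,T_wA\rangle|\le\tau+|e_w|,\qquad\sum_we_w^2\le Lq\,K^{2r}.
$$

Apply this to $B_1,\dots,B_m$, and use

$$
\mathbb E_w\max_y|e^{(y)}_w|\le\Big(2^{-L}\sum_{y,w}\big(e_w^{(y)}\big)^2\Big)^{1/2}. \qquad\blacksquare
$$

It remains to choose the reset state and the readout. Take a unit vector $A\in H$ supported on a single control value, and set

$$
\sigma=\frac Id+\frac1{2d}\big(A-\lambda T_0A\big).
$$

This is a density operator, since $A-\lambda T_0A$ is traceless and has operator norm at most $2$. Every reservoir state lies in $I/d+H$.

The steady state under the letter $0$ is $I/d+\epsilon A/(2d)$. Following it by the letter $1$ or the letter $0$ gives two states with difference

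$$
\Delta=\frac{\epsilon\lambda}{2d}(T_1-T_0)A,\qquad\|\Delta\|_2=\frac{\epsilon\lambda}{\sqrt2\,d}. \tag{B8}
$$

The norm follows because $T_0A$ and $T_1A$ have different buffer values and are therefore orthogonal.

The space $H$ has an orthogonal basis given by $A_g=\sqrt2\,\zeta\,\chi(g)S$. Here $\zeta\in\{1,\mathrm i\}$, $\chi$ is a character of $\mathbb Z_L\times\mathbb Z_2^b$, and $S$ is one of the $k^2$ Weyl unitaries on $\mathbb C^k$. This basis has at most $d^2$ elements, and we will take $O$ to be one of them.

Each basis element is a traceless Hermitian involution on the chosen subspace. The orthogonal complement of that subspace has even dimension, so we may extend $O$ by a traceless Hermitian involution there. This leaves the output unchanged, because $\rho_l\in I/d+H$. After a change of basis of $\mathbb C^d$, the output is then $\langle Z^{(1)}\rangle_l$.

### 4. Choice of parameters

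*Proof of Theorem 2 and of the lower bound in Theorem 1.* We may assume that $n$ exceeds a large absolute constant and that $\log h\le n/10$. In the other cases the claimed bounds are nonpositive once $C$ is large enough.

Given $0<\eta\le1/2$, set

$$
b=\lceil\sqrt{n\log n}\,\rceil,\qquad n_*=n-b-2\log h-5\log n,\qquad r=\Big\lfloor\frac{h(n_*-\eta n)}b\Big\rfloor .
$$

Then $n_*\ge0.7n$, $r\ge1$, $L\le hn$ and $k\ge d/(4Lq)\ge2^{0.8n}$. In particular $q,r\le k$, so the construction applies.

Put $\theta=2^{-n_*}=h^2n^5q/d$. Since $\nu\le n$ and $r\log q=L$,

$$
\tau\le\frac{Cn^2L}{k}\le\frac{4Ch^2n^4q}{d}\le\frac\theta2,\qquad\lambda^L=2^{-L/h}\ge\theta d^{\eta}.
$$

Define

$$
m_0=\frac{2^L\theta^2}{4Lq\,K^{2r}} .
$$

By Lemma 4,

$$
m\le m_0\quad\Longrightarrow\quad\beta_L(m)\le\theta\le d^{-\eta}\lambda^L. \tag{B9}
$$

We have $L\ge h(n_*-\eta n)-b$ and $\theta\ge1/d$. Also $2r\log K\le C(hn/b)\log n$. Hence

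$$
\log m_0\ge\big((1-\eta)h-2\big)n-Ch\big(\sqrt{n\log n}+\log h\big). \tag{B10}
$$

For Theorem 1, take $\eta=1/n$ and choose a basis element $O$ with $\langle O,\Delta\rangle\neq0$. The output is then not constant. Lemma 2 and Eq. (B9) exclude every replica with $m\le m_0$. Equation (B10) gives the claim, with the term $\eta hn=h$ absorbed in the error.

For Theorem 2, put $\Omega=8Wd^4$. Let $j$ be the least integer with $d^{\eta j}\ge\Omega$, and let $t=jL$. By Parseval's identity, some basis element $O$ satisfies

$$
\sqrt{\alpha_t}\ge\|O\|_2\|\Delta\|_2/d\ge\|\Delta\|_2/d .
$$

Since $h\ge2$, we have $\lambda\ge2^{-1/2}$ and $\epsilon\ge1/(2h)\ge1/d$. Equation (B8) then gives $\|\Delta\|_2\ge1/(2d^2)$.

Suppose a classical reservoir has $m\le m_0$ states, $\|f\|_\infty\le W$ and error at most $\delta$. Divide Eq. (B1) by $2\sqrt{\alpha_t}$ and use Eq. (B9):

$$
\delta\ge\lambda^{jL}\Big(\frac1{4d^3}-Wd^{\,1-\eta j}\Big)\ge\frac{\lambda^{jL}}{8d^3}.
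$$

Finally, $\lambda^L\ge1/d$ and $d^j\le d\,\Omega^{1/\eta}$. Therefore

$$
\delta\ge\frac{\Omega^{-1/\eta}}{8d^4}>\Omega^{-2/\eta}.
$$

An error of at most $\Omega^{-2/\eta}$ thus requires $m>m_0$, and Eq. (B10) completes the proof. ∎

## Appendix C: Haar-random reservoirs

We use three published results. Fix an even integer $s\ge2$.

1. *Strong convergence* [14]. Restrict $U_a^{\otimes s}\otimes\bar U_a^{\otimes s}$, for $a=0,1$, to the orthogonal complement of the vectors invariant under the whole unitary group. As $d\to\infty$, the norm of any fixed polynomial in these two operators converges in probability to its norm in the regular representation of the free group on two generators.
2. *Haagerup's inequality* [13]. In that representation, a linear combination of reduced words of length $j$ has norm at most $j+1$ times the Euclidean norm of its coefficients.
3. *The Weingarten formula* [20]. For Haar-random $U$ and $d\ge s$, the moment $\mathbb E[\operatorname{Tr}(BUAU^\dagger)^s]$ is a sum of $(s!)^2$ terms. Each is a coefficient of size $O_s(d^{-s})$ times a product of traces of positive powers of $A$ and of $B$.

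*Proof of Theorem 3.* Let $H$ be the space of all traceless Hermitian matrices. The difference between the steady outputs under the letters $0$ and $1$ is a real-analytic function of $(U_0,U_1)$. It is nonzero at $U_0=I$, $U_1=X^{(1)}$. The output is therefore almost surely not constant, and Lemma 2 applies.

On $H^{\otimes s}$, let $\mathcal E=\frac12(T_0^{\otimes s}+T_1^{\otimes s})$, and let $\Pi$ be the projection given by averaging over the unitary group. By results 1 and 2, for each fixed $j$,

$$
\|\mathcal E^j-\Pi\|\le(j+1)2^{-j/2}+o(1)
$$

in probability. Fix $\gamma\in(0,1/2)$ and take $j$ large. Since $\mathcal E^L-\Pi=(\mathcal E-\Pi)^L$, with probability tending to one we have

$$
\|\mathcal E^L-\Pi\|\le C_\gamma2^{-\gamma L}\qquad\text{for all }L\ge1 .
$$

Let $A,B\in H$ have Hilbert–Schmidt norm at most one. Their traces vanish, and the traces of their higher powers are at most one in modulus. Result 3 gives $\langle B^{\otimes s},\Pi A^{\otimes s}\rangle\le C_sd^{-s}$. Bounding the maximum of $m$ numbers by their $\ell_s$ norm, we find that an $m$-state replica must satisfy

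$$
\lambda^{sL}\le\beta_L(m)^s\le m\big(C_sd^{-s}+C_\gamma2^{-\gamma L}\big).
$$

Taking $L=\lceil sn/\gamma\rceil$ yields

$$
\log m\ge s\Big(1-\frac s{\gamma h}\Big)n-O(1).
$$

Let $s\ge2$ be an even integer within distance one of $h/4$. As $\gamma\to1/2$, the coefficient of $n$ tends to

$$
\frac h8-\frac2h\Big(s-\frac h4\Big)^2\ge\frac h8-\frac14 .
$$

Choosing $\gamma$ close enough to $1/2$ proves the theorem. ∎
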